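\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ind}[1]{{\rm I}_{\{#1\}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\Ex}{\mathbf E}

\begin{document}
\title{Exact end-to-end throughput of linear multi-hop networks\\ with fair activation rates in three regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fair activation rates of Van de Ven, Van Leeuwaarden, Denteneer and Janssen give each of the $n$ nodes of a saturated linear CSMA network the throughput $\theta^*=\alpha/(1+(\beta+1)\alpha)$, where $\beta$ is the blocking range and $\alpha$ the rate of the end nodes. Their simulations suggest that when the line relays traffic and empty nodes stay silent, it is stable for every arrival rate below $\theta^*$ and delivers exactly $\theta^*$ in overload. We prove both statements for $\beta=1$ and every $n\ge4$ when $\alpha$ exceeds a threshold depending on $n$, and for all $n>\beta$ when $\alpha\le1/(6\beta)$. For arbitrary $\alpha$ and $n>\beta$ we prove that the throughput is exactly $\theta^*$ in a variant with a backlogged source and sufficiently long messages.
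\end{abstract}

\section{Introduction}

A CSMA network is easy to analyze as long as all its nodes have packets to send, because the set of active nodes then has a product-form distribution. Van de Ven {\em et al.}~\cite{source} used this to equalize the throughputs of $n$ nodes on a line, each of which blocks the nodes within distance $\beta$. If node $i$ has $\gamma(i)$ neighbors and activates at the {\em fair rate}
\begin{equation}\label{eq:fair}
\nu_i=\alpha(1+\alpha)^{\gamma(i)-\gamma(1)},
\end{equation}
then every node has throughput
\[
\theta^*=\frac{\alpha}{1+(\beta+1)\alpha}.
\]
Kelly~\cite{Kelly} had found such rates for trees, and Van Houdt~\cite{VH} has since treated all chordal conflict graphs.

In \cite[Section 6]{source} the line is also used as a relay. Packets reach node~1 as a Poisson process of rate $r$ and visit the nodes in order, and a node with an empty buffer does not compete for the channel. On the basis of simulations it is asserted there that the rates \eqref{eq:fair} keep the network stable for all $r<\theta^*$, and that the throughput does not drop when $r$ grows further. We call this the {\em throughput conjecture}.

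The conjecture does not follow by comparison with the saturated network. An empty node helps its neighbors, and these in turn block other nodes, so a backlogged node can be served at a rate below $\theta^*$. The product form is lost as well. Even for single-hop traffic, explicit stability conditions are hard to obtain unless all nodes block each other~\cite{insens}. Our main result proves the conjecture in two regimes.

\begin{theorem}\label{thm:main}
For each $n\ge4$ there is a finite $\alpha_0(n)$ for which the following holds. Use the rates \eqref{eq:fair}, and assume that either
\begin{itemize}
\item[\rm(i)] $\beta=1$, $n\ge4$ and $\alpha\ge\alpha_0(n)$, or
\item[\rm(ii)] $n>\beta\ge1$ and $0<\alpha\le1/(6\beta)$.
\end{itemize}
Then the multi-hop network is positive recurrent if and only if $r<\theta^*$. For every $r>0$ and every initial state, the long-run throughput of each node is $\min\{r,\theta^*\}$ almost surely.
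\end{theorem}

Case (i) includes throughputs arbitrarily close to the capacity $1/2$, and the formula has no error term. Our second result covers all $\alpha$ and $\beta$, in a variant where nodes store and forward {\em messages}. At each hop a message needs an independent geometric number of packet transmissions with mean $1/p$. The model of \cite{source} is the case $p=1$.

\begin{theorem}\label{thm:long}
Use the rates \eqref{eq:fair}, with $n>\beta\ge1$ and $\alpha>0$, and let node~1 be permanently backlogged. There is a $p_0=p_0(n,\beta,\alpha)>0$ such that for $0<p\le p_0$ and every initial state, each node transmits packets at the long-run rate $\theta^*$ almost surely.
\end{theorem}

Earlier rigorous work on multi-hop lines mostly concerns nodes with identical access parameters, and shows that relays become unstable; see Denteneer {\em et al.}~\cite{phil}, Aziz {\em et al.}~\cite{Aziz} and Shneer and Van de Ven~\cite{SV}. Closest to our question are Cecchi {\em et al.}~\cite{CVS}. They optimize the back-off rates of a linear network using the equilibrium points of a mean-field limit, which serve as an approximation of the finite network. Stability can also be obtained by changing the protocol, for instance by adapting the access parameters to the traffic or to the queues~\cite{JW,SS}. The limit $p\downarrow0$ is a multi-hop version of the flow-level model of standard CSMA in Bonald and Feuillet~\cite{BF}. We know of no earlier proof of the throughput conjecture for lines of arbitrary length.

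Section~\ref{sec:model} describes the model, and Section~\ref{sec:mp} reduces Theorem~\ref{thm:main} to a minimum principle. We prove this principle for low activation rates in Section~\ref{sec:low}, and for high activation rates, the harder case, in Section~\ref{sec:high}. Section~\ref{sec:long} derives Theorem~\ref{thm:long} from a translation invariance created by the fair rates. Section~\ref{sec:concl} lists what remains open.

\section{Model description}\label{sec:model}

Nodes $i\ne j$ are neighbors if $|i-j|\le\beta$. Let $\Omega$ be the set of $\omega\in\{0,1\}^n$ in which no two neighbors are both active, that is, equal to 1. A state is a pair $x=(Q,\omega)$, where $Q_j\ge\omega_j$ counts the packets at node $j$, including one in transmission. Let $U_j$ be the indicator that $j$ and all its neighbors are inactive, and put $R_j=U_j\ind{Q_j>0}$. Node $j$ is {\em ready} if $R_j=1$, and {\em blocked} if it has an active neighbor.

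There are three kinds of transitions. An {\em arrival} increases $Q_1$ by one, at rate $r>0$. A ready node $j$ {\em activates} at rate $\nu_j$. An active node $j$ {\em completes} at rate 1: it becomes inactive, and one packet moves to node $j+1$, or leaves if $j=n$. We write $\cL$ for the generator. The long-run throughput of a node equals the fraction of time it is active.

We allow $Q_j=\infty$, with $\infty\pm1=\infty$, and call such a node {\em saturated}. With each queue taking values in the one-point compactification of $\{0,1,\dots\}$, the state space $X$ is compact and $\cL$ is a bounded operator on $C(X)$. The space splits into the {\em faces}
\[
X_S=\{x:\ Q_j<\infty\text{ if and only if }j\in S\},\qquad S\subseteq\{1,\dots,n\}.
\]
The process never leaves a face. It is irreducible on each face, since packets can be moved one at a time. These are the induced chains of Malyshev and Menshikov; see \cite{FMM}, and \cite{Ozawa} for the Markov-modulated case. The actual network is the face $S=\{1,\dots,n\}$.

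On $X_\emptyset$ we obtain the saturated network. It has a generator $\cA$ on $\Omega$ that is reversible with respect to $\pi(\omega)\propto\prod_i\nu_i^{\omega_i}$. We use two results of \cite[Lemma 1 and Theorem 2]{source}. The normalization constant of the subnetwork $1,\dots,i$ equals $(1+\alpha)^i$ for $0\le i\le n-\beta$, and $\pi(\omega_i=1)=\theta^*$ for all $i$.

For the saturated network define
\[
f_i(\omega)=\int_0^\infty\big(\E_\omega\,\omega_i(t)-\theta^*\big)\,{\rm d}t,\qquad \Delta_jf_i(\omega)=f_i(\omega+e_j)-f_i(\omega).
\]
Then $\cA f_i=\theta^*-\omega_i$, and therefore
\begin{equation}\label{eq:D}
\cL f_i=\theta^*-\omega_i-D_i,\qquad D_i=\sum_j\nu_jU_j\ind{Q_j=0}\,\Delta_jf_i .
\end{equation}
We write $\mu(g)$ for the integral of $g$ with respect to a measure $\mu$, and $\mu(g;A)$ for its integral over $A$.

\section{A minimum principle}\label{sec:mp}

Let $\mu$ be a stationary distribution on $X_S$, and put $\theta_i=\mu(\omega_i)$ and $\theta_0=r$. A finite queue crosses each level equally often in both directions, so
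\begin{equation}\label{eq:flow}
\theta_j=\theta_{j-1},\qquad j\in S.
\end{equation}
Moreover, $\theta_1=\alpha\mu(R_1)\le\alpha\mu(U_1)=\alpha(1-\theta_1-\dots-\theta_{\beta+1})$. If $1\in S$, the inequality is strict by irreducibility. Hence
\begin{equation}\label{eq:upper}
\min_{1\le j\le n}\theta_j<\theta^*\qquad\text{if }1\in S.
\end{equation}

We say that the {\em minimum principle} holds if, for every $r$, every nonempty $S$ and every stationary distribution on $X_S$,
\[
\theta_i>\min_{1\le j\le n}\theta_j\qquad\text{for all }i\notin S .
\]
In words, once some queue is finite, a saturated node is never the slowest one.

\begin{proposition}\label{pro:mp}
The minimum principle implies the conclusions of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Take a stationary distribution on a face with $S\ne\emptyset$. The first node of minimal throughput belongs to $S$, so by \eqref{eq:flow} it is node~1. Thus $r=\min_j\theta_j$, and $r<\theta^*$ by \eqref{eq:upper}. If there is a saturated node, and $i$ is the last one, then also $\theta_n=\theta_i>r$.

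Let $r\ge\theta^*$. Then $\pi$, placed on $X_\emptyset$, is the only stationary distribution on $X$, so the network is not positive recurrent. For $g\in C(X)$, the strong law for martingales gives $t^{-1}\int_0^t\cL g(x(s))\,{\rm d}s\to0$ almost surely. Since $C(X)$ is separable, almost surely all limit points of the empirical distribution are stationary. By compactness the empirical distribution converges to $\pi$, and every throughput equals $\theta^*$.

Let $r<\theta^*$, and let $X^\infty$ be the compact set of states with a saturated node. Every stationary distribution on $X^\infty$ has $\theta_n>r$. Hence there is a $T$ for which the continuous function
\[
\psi_T(x)=\frac1T\int_0^T\E_x\,\omega_n(t)\,{\rm d}t
\]
exceeds $r$ on $X^\infty$. Otherwise a limit of time-averaged laws would be a stationary distribution on $X^\infty$ with $\theta_n\le r$. So $\psi_T\ge r+\delta$, for some $\delta>0$, on an open neighborhood of $X^\infty$, and the complement of such a neighborhood is finite. Outside this finite set, the total queue length has expected increment at most $-\delta T$ in time $T$. Foster's criterion gives positive recurrence, and by \eqref{eq:flow} all throughputs equal $r$.
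\end{proof}

\section{Low activation rates}\label{sec:low}

When the rates are low, an empty buffer affects its own node more than any other.

\begin{proposition}\label{pro:low}
The minimum principle holds if $\alpha\le1/(6\beta)$.
\end{proposition}

\begin{proof}
We have $\nu_k\le\alpha(1+\alpha)^\beta\le {\rm e}^{1/6}/(6\beta)<1/(5\beta)$. Put $B_{kl}=\nu_k$ if $k$ and $l$ are neighbors, and $B_{kl}=0$ otherwise. The row sums of $B$ are at most $2/5$.

Run two saturated networks from $\omega+e_j$ and $\omega$, with the same Poisson clocks for activation attempts and for completions. Let $a_k^+(t)$ be the probability that $k$ is active in the first network only, and $a_k^-(t)$ the probability that it is active in the second only. A discrepancy at $k$ disappears when the completion clock of $k$ rings. It can be created only when its activation clock rings while a neighbor has the opposite discrepancy. Thus $\frac{\rm d}{{\rm d}t}a^\pm\le-a^\pm+Ba^\mp$. Integrating over finite intervals and iterating, we find that $g^\pm=\int_0^\infty a^\pm\,{\rm d}t$ satisfy
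\[
g^+\le\sum_{l\ge0}B^{2l}e_j,\qquad g^-\le\sum_{l\ge0}B^{2l+1}e_j .
\]
The initial discrepancy lasts at least until a clock of $j$ rings, so $g_j^+\ge1/(1+\nu_j)\ge5/6$. Also $\Delta_jf_i(\omega)=g_i^+-g_i^-$.

Now let $\mu$ be stationary on $X_S$ with $S\neq\emptyset$, and put $y_j=\nu_j\mu(U_j;Q_j=0)$. Let $y_k$ be the largest of these numbers. It is positive by irreducibility. By \eqref{eq:D} we have $\theta^*-\theta_i=\mu(D_i)$ for all $i$. A saturated node $i$ has $y_i=0$, and so
\[
\theta^*-\theta_i\le y_k\sum_{l\ge1}(2/5)^{2l}=\tfrac4{21}y_k,\qquad
\theta^*-\theta_k\ge y_k\Big(\tfrac56-\sum_{l\ge0}(2/5)^{2l+1}\Big)=\tfrac5{14}y_k .
\]
Hence $\theta_i>\theta_k$.
\end{proof}

\section{High activation rates}\label{sec:high}

For large $\alpha$ a single empty buffer can change the activity of the whole line, and a different argument is needed.

\begin{proposition}\label{pro:high}
The minimum principle holds if $\beta=1$, $n\ge4$ and $\alpha$ is sufficiently large in terms of $n$.
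\end{proposition}

In this section $\beta=1$, $n\ge4$ and $\eta=1/\alpha$ is small. The {\em end nodes} $1$ and $n$ have rate $\alpha$, and the {\em inner nodes} have rate $\nu=\alpha(1+\alpha)$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $n$.

We start with an exact relation between a saturated node and the nodes at distance two. It has a loss term and a gain term, which cancel in the saturated network. We then show that at a slowest node, empty buffers would make the gain exceed the loss.

Let $d_i\in\{1,2\}$ be the number of nodes at distance exactly two from $i$, and let $\bar\theta_i$ be the average of their throughputs. Call a state {\em settled} if no node is ready. For an inner node $i$, let $G_i$ be the set of states in which all nodes within distance two of $i$, including $i$, are inactive. Let $G_1$ be the set of settled states with $\omega_2=\omega_3=0$, and define $G_n$ symmetrically.

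\begin{lemma}\label{lem:W}
There are numbers $0<\varepsilon_i\le2\eta^{d_i}$ and functions $W_i\ge0$ of $(\omega,R_1,\dots,R_n)$ such that
\begin{equation}\label{eq:W}
(1+\varepsilon_i)\theta_i=\bar\theta_i+\mu(W_i)
\end{equation}
for every stationary distribution $\mu$ under which $i$ is saturated. On $G_i$ we have $W_i\ge\nu$ if $i$ is an inner node, and $W_i=1$ otherwise. Moreover, $W_i=0$ when all odd or all even nodes are active.
\end{lemma}

\begin{proof}
For $i=1$ we have $\theta_1=\alpha(1-\theta_1-\theta_2)$. This is \eqref{eq:W} with $\varepsilon_1=\eta$ and $W_1=(1-\omega_2)(1-\omega_3)$.

Let $2\le i\le n-2$, so that $\theta_i=\nu\mu(U_i)$. The event $\{U_i=\omega_{i+2}=1\}$ is entered by a completion of $i-1$ or $i$, or by an activation of $i+2$. It is left by a completion of $i+2$, or by an activation of $i-1$ or $i$. Since $\omega_{i-1}+\omega_i=1-U_i$ when $\omega_{i+2}=1$, equating the two flows gives
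\begin{equation}\label{eq:side}
\theta_{i+2}=\mu\Big(U_i\big[\omega_{i+2}(2+\nu+\nu_{i-1}R_{i-1})-\nu_{i+2}R_{i+2}\big]\Big).
\end{equation}
The direction of the traffic played no role, so the mirror images of these identities hold as well.

For $i=2$, \eqref{eq:side} gives \eqref{eq:W} with $\varepsilon_2=(2+\alpha)/\nu$ and
\[
W_2=U_2\big[2+\nu+\alpha-\omega_4(2+\nu+\alpha R_1)+\nu_4R_4\big].
\]
For $3\le i\le n-2$, average \eqref{eq:side} and its mirror image. With $s=(\omega_{i-2}+\omega_{i+2})/2$ we obtain $\varepsilon_i=2/\nu$ and
\[
W_i=U_i\Big[(2+\nu)(1-s)-\tfrac\nu2(\omega_{i+2}R_{i-1}+\omega_{i-2}R_{i+1})+\tfrac12(\nu_{i-2}R_{i-2}+\nu_{i+2}R_{i+2})\Big].
\]
The subtracted term vanishes unless $s=1/2$, and is then at most $\nu/2$. The stated properties follow.
\end{proof}

In the saturated network, \eqref{eq:W} reads $\pi(W_i)=\varepsilon_i\theta^*$. For the rest of the section we suppose, aiming at a contradiction, that $\mu$ is stationary on $X_S$ with $S\ne\emptyset$, and that a saturated node $i$ has minimal throughput. Then $\bar\theta_i\ge\theta_i$, so
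\begin{equation}\label{eq:contra}
\mu(W_i)\le\varepsilon_i\theta_i .
\end{equation}
If $1\in S$, then $r=\theta_1\le1$. Otherwise arrivals have no effect, and we take $r=1$.

We will bound probabilities from below by prescribing a bounded number of successive transitions. Comparing rates gives the following rules.
\begin{itemize}
\item In a settled state, any given active node completes next with probability at least $c$, and an arrival comes next with probability at least $cr$.
\item Any given ready inner node activates next with probability at least $c$. So does a ready end node, if no inner node is ready. In particular, any state can be settled by at most $n$ activations, with probability at least $c$.
\item In any state, a ready end node activates next with probability at least $c\eta$. A given active node completes next with probability at least $c\eta^2$, and at least $c\eta$ if no inner node is ready.
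\end{itemize}
On $G_i$ the total transition rate is at most $CW_i$. So each visit to $G_i$ contributes at least $c$ in expectation to $\int W_i\,{\rm d}t$, already during the next unit of time.

\begin{lemma}\label{lem:starve}
We have $\theta_i\ge c$, and hence $r\ge c$.
\end{lemma}

\begin{proof}
Node $i$ is blocked with probability $1-\theta_i-\theta_i/\nu_i\ge1-2\theta_i$. Start from a state in which it is blocked, and settle that state. We claim that then either $i$ activates with probability at least $c$, or $G_i$ is reached with probability at least $c\eta^{d_i}$.

Suppose that $i$ is an inner node. If it has one active neighbor, let this neighbor complete and let $i$ activate. If it has two, let them complete in succession, starting with the end node if one of them is an end node. This leads to $G_i$ with probability at least $c\eta^{d_i}$.

Suppose that $i=1$; the case $i=n$ is the same. Let node 2 complete. If node 3 is now ready, let it activate and settle the state, which activates node~1. If not, let node~1 activate, which has probability at least $c\eta$ and leads to $G_1$.

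All these paths take less than one time unit with conditional probability at least $c$. The number of activations of $i$ in $[0,2]$, plus $\eta^{-d_i}\int_0^2W_i\,{\rm d}t$, therefore has stationary expectation at least $c(1-2\theta_i)$. By \eqref{eq:contra} this expectation is at most $6\theta_i$.
\end{proof}

The two {\em patterns} are the activity states in which all odd nodes, or all even nodes, are active. Let $\cP$ be the set of states whose activity state is a pattern.

\begin{lemma}\label{lem:return}
Let $\tau$ be the hitting time of $\cP$, and $N$ the number of completions up to time $\tau$. There is a $\rho\in(0,1)$, depending only on $n$, such that $\E_x[(1+\tau)\rho^{-N}]\le C$ for all $x\in X$.
\end{lemma}

\begin{proof}
We prescribe a path of bounded length to $\cP$, settling the state before and after each step. If no node is active, an arrival activates node~1. As long as the rightmost active node $l$ satisfies $l<n-1$, let $l$ complete and $l+1$ activate. This is possible because $l+1$ has just received a packet. In the end $n-1$ or $n$ is active.

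Call this node $k$ and leave it active. If $k\ge3$, the same procedure on the nodes $1,\dots,k-2$ makes $k-2$ active. Continuing in this way we reach a pattern. The path has probability at least $c$, so the number of transitions up to time $\tau$ has a uniformly geometric tail. Mean holding times are at most $1/r\le C$.
\end{proof}

An {\em excursion} begins with a completion in a state of $\cP$ and ends on the next entrance to $\cP$. From now on $\tau$ is its duration and $N$ its number of completions, including the first. For $x\in\cP$, let $\Ex_x$ be the sum, over the active nodes $j$, of the expectation for the excursion that begins with a completion of $j$. Write $\Ex_b^*$ for the same object in the saturated network, started in the pattern $b$. For bounded $g$, the cycle formula for stationary distributions reads
\begin{equation}\label{eq:cycle}
\mu(g)=\mu(g;\cP)+\sum_{x\in\cP}\mu(x)\,\Ex_x\Big[\int_0^\tau g\,{\rm d}t\Big].
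\end{equation}

An excursion is {\em forced} if its first completion empties a buffer. It is {\em trivial} if the next transition reactivates the same node, and {\em spontaneous} if it is neither forced nor trivial. After a completion of $j$ in a pattern, only $j$ and an adjacent end node can be ready. So an excursion that is not forced is trivial with probability $1-O(\eta)$. By Lemma~\ref{lem:return} and the Markov property,
\begin{equation}\label{eq:spont}
\Ex_x[(1+\tau)\rho^{-N}]\le C,\qquad \Ex_x[\rho^{-N};\text{spontaneous}]\le C\eta ,
\end{equation}
and the same bounds hold for $\Ex^*_b$.

Let $Y_b=\sum_{j:b_j=1}\mu(\omega=b,\ Q_j=1)$ be the rate of forced excursions from the pattern $b$, and let $Y$ be the sum over both patterns. The next lemma allows us to measure all errors relative to $Y$, however small $Y$ is. This is what makes the threshold exact.

\begin{lemma}\label{lem:z}
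Let $z(x)=\sum_{j\in S}\rho^{Q_j}$. Then $\mu(z;\cP)\le CY$. In particular $Y>0$.
\end{lemma}

\begin{proof}
Fix $j\in S$. On $\cP$ put $g=\rho^{Q_j}$ if $j$ is active, and $g=-\rho^{Q_j}$ otherwise. The process watched on $\cP$ moves by arrivals and excursions, and has the restriction of $\mu$ as an invariant measure. So the drift of $g$ for this process integrates to zero.

The states of $\cP$ in which an active node holds a single packet have total measure at most $Y$, and the drift is bounded. Consider any other state of $\cP$. By \eqref{eq:spont}, spontaneous excursions contribute at least $-C\eta\rho^{Q_j}$ to the drift.

If $j$ is active, trivial excursions lower $Q_j$ at rate $1-O(\eta)$, and arrivals raise it at rate at most 1. Together they contribute at least
\[
\big[(1-C\eta)(\rho^{-1}-1)-(1-\rho)\big]\rho^{Q_j}\ge c\rho^{Q_j}.
\]
If $j$ is inactive, they only raise $Q_j$, at rate $r$ if $j=1$ and at rate $1-O(\eta)$ otherwise. This again contributes at least $c\rho^{Q_j}$. Hence $(c-C\eta)\mu(\rho^{Q_j};\cP)\le CY$, and we sum over $j$. Finally, $\mu(z;\cP)>0$ by irreducibility.
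\end{proof}

Say that an excursion {\em switches} if it ends in the other pattern.

\begin{lemma}\label{lem:sweep}
\mbox{}
\begin{itemize}
\item[\rm(a)] A forced excursion switches with probability at least $c$.
\item[\rm(b)] A forced excursion from the pattern in which $i$ is active visits $G_i$ with probability at least $c\eta^{d_i-1}$.
\item[\rm(c)] For both patterns, $\Ex_b^*[\text{\rm switch}]\ge c\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $j$ be the node that has emptied. In a {\em sweep} to the right, for $k=j+2,j+4,\dots$ in turn, node $k$ completes and then the inner node $k-1$ activates. In a sweep to the left, for $k=j-2,j-4,\dots$, node $k$ completes and then $k+1$ activates. In both cases the activating node has a packet, because its left neighbor has already completed. We settle the state before and after each step, which can only activate an end node of the other pattern. A sweep has probability at least $c$, whatever the queue lengths are.

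A sweep can also be started at either end of the line, with probability at least $c\eta$. Let $e,e',e''$ be the first three nodes counted from that end. If $e$ is active, let $e$ complete, $e''$ complete and $e'$ activate. If $e'$ is active, let $e'$ complete and $e$ activate, after first prescribing an arrival if $e=1$. Sweeping through the whole line from there proves (c).

For (a), sweep from $j$ to both ends. If node~1 belongs to the new pattern but is empty, finish with an arrival and its activation.

For (b), note that $j\ne i$ and that $j-i$ is even. Sweep from $j$ towards $i$ until the node at distance two from $i$ on that side is inactive. If $i$ is an end node, we are now in $G_i$. If $i$ is 2 or $n-1$, a completion of $i$ leads to $G_i$. If $d_i=2$, we first clear the node at distance two on the other side. When this is an end node, let it complete, and then let $i$ complete, which has probability at least $c\eta$. Otherwise sweep towards $i$ from that end, with probability at least $c\eta$, and then let $i$ complete. Until $G_i$ is reached, $j$ is inactive and $i$ is active, so the excursion has not ended.
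\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:high}]
Under $\pi$, two given adjacent nodes are both inactive with probability $1-2\theta^*\le\eta$. Hence $\pi(\cP)=1-O(\eta)$, and $\pi(b)=\frac12+O(\eta)$ for each pattern $b$. Put $m_b=\mu(\omega=b)/\pi(b)$.

Let $x=(Q,b)\in\cP$. On the event $\{N<\min_jQ_j\}$ no buffer is empty during the excursion. On this event $\Ex_x$ and $\Ex^*_b$ therefore agree for functionals of the activity path, and also for $\int W_i\,{\rm d}t$. The complement is controlled by
\begin{equation}\label{eq:spoil}
\ind{N\ge\min_jQ_j}\le\rho^{-N}z(x).
\end{equation}
We apply this comparison three times.

{\em Switches.} By stationarity, $\kappa=\pi(b)\Ex_b^*[\text{switch}]$ is the same for both patterns. By Lemma~\ref{lem:sweep}(c) and \eqref{eq:spont} we have $c\eta\le\kappa\le C\eta$. A switching excursion is forced or spontaneous. So by \eqref{eq:spont}, \eqref{eq:spoil} and Lemma~\ref{lem:z}, the rate of switches from $b$ under $\mu$ is $\kappa m_b+F_b+O(\eta Y)$. Here $F_b$ is the rate of forced switches, and $cY_b\le F_b\le Y_b$ by Lemma~\ref{lem:sweep}(a). The rates from the two patterns $b$ and $b'$ are equal, so
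\begin{equation}\label{eq:switch}
\kappa(m_b-m_{b'})=F_{b'}-F_b+O(\eta Y).
\end{equation}
In particular, $\eta|m_b-m_{b'}|\le CY$.

{\em Throughputs.} Let node $k$ be active in $b$. Apply \eqref{eq:cycle} to $g=\omega_k$, both for $\mu$ and for $\pi$. By \eqref{eq:spont}, \eqref{eq:spoil} and Lemma~\ref{lem:z},
\[
\theta_k=m_b\theta^*+(m_{b'}-m_b)\,\pi(b')\,\Ex^*_{b'}\Big[\int_0^\tau\omega_k\,{\rm d}t\Big]+O(Y)=m_b\theta^*+O(Y).
\]
The last step holds because the coefficient of $m_{b'}-m_b$ is at most $1-\pi(\cP)=O(\eta)$.

From now on $b$ is the pattern in which $i$ is active. Since $\theta_i$ is minimal,
\begin{equation}\label{eq:m}
\min\{m_b,m_{b'}\}\ge\theta_i/\theta^*-CY,\qquad m_b-m_{b'}\le CY .
\end{equation}
Substituting the second inequality into \eqref{eq:switch} gives $cY_{b'}\le Y_b+C\eta Y$. For small $\eta$ this implies
\begin{equation}\label{eq:Yb}
Y_b\ge cY.
\end{equation}

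{\em The gain term.} In the stationary saturated network,
\[
\sum_{a\in\{b,b'\}}\pi(a)\,\Ex_a^*\Big[\rho^{-N}\int_0^\tau W_i\,{\rm d}t\Big]=\E_\pi\big[W_i(\omega(0))\rho^{-N_0}\big],
\]
where $N_0$ counts the completions of the excursion that straddles time 0. By reversibility, the future and the reversed past are independent copies of the chain given $\omega(0)$. Completions in the past are activations of the reversed chain, and these exceed its completions by at most $n$. By Lemma~\ref{lem:return}, the right-hand side is thus at most $C\pi(W_i)\le C\varepsilon_i$.

Now apply \eqref{eq:cycle} to $W_i\ge0$, keeping only two disjoint classes of excursions: those with $N<\min_jQ_j$, and the forced excursions from $b$. For the first class use \eqref{eq:spoil}, the bound just proved and Lemma~\ref{lem:z}. For the second use Lemma~\ref{lem:sweep}(b). This gives
\[
\mu(W_i)\ge\min\{m_b,m_{b'}\}\,\pi(W_i)-C\varepsilon_iY+c\eta^{d_i-1}Y_b .
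\]
With $\pi(W_i)=\varepsilon_i\theta^*$, \eqref{eq:m} and \eqref{eq:Yb}, we obtain
\[
\mu(W_i)\ge\varepsilon_i\theta_i+\eta^{d_i-1}(c-C\eta)Y .
\]
As $Y>0$, this contradicts \eqref{eq:contra} for small $\eta$.
\end{proof}

Theorem~\ref{thm:main} follows from Propositions~\ref{pro:mp}, \ref{pro:low} and~\ref{pro:high}.

\section{Long messages}\label{sec:long}

We now let $\alpha$ and $n>\beta$ be arbitrary and take $Q_1=\infty$. The queues count messages, and a completion moves a message with probability $p<1$. Equation \eqref{eq:D} still holds, and so does \eqref{eq:flow} for $S\subseteq\{2,\dots,n\}$. The first observation is that the fair rates make the covariances translation invariant, as well as the means.

\begin{lemma}\label{lem:pd}
Under $\pi$, ${\rm Cov}(\omega_k,\omega_j)=\Gamma(k-j)$ for an even function $\Gamma$. The matrix
\[
H_{kj}=\Gamma(k-j)-\Gamma(k-1-j),\qquad 2\le j,k\le n,
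\]
satisfies $y^{\top}Hy>0$ for all $y\ne0$.
\end{lemma}

\begin{proof}
All means are equal and neighbors are never both active, so we need only consider $k-j>\beta$. If $j$ and $k$ are active, the nodes that remain available form three independent segments. The rate $\nu_j$ times the normalization constant of the left segment is
\[
\alpha(1+\alpha)^{\min\{j-1,\beta\}}(1+\alpha)^{\max\{j-\beta-1,0\}}=\alpha(1+\alpha)^{j-1}.
\]
Likewise, $k$ and the right segment contribute $\alpha(1+\alpha)^{n-k}$. All nodes of the middle segment have rate $\alpha(1+\alpha)^\beta$. So $\pi(\omega_j=\omega_k=1)$ depends only on $k-j$.

It follows that $H_{kj}+H_{jk}={\rm Cov}(\omega_k-\omega_{k-1},\omega_j-\omega_{j-1})$. This covariance matrix is nonsingular, because $0,e_1,\dots,e_n$ all have positive probability.
\end{proof}

Let $\partial$ be the set of states with an empty buffer. Call a measure $\mu$ on $X_S$ {\em admissible} if it is nonzero, is finite at each state, satisfies the balance equations, and has $\mu(\partial)<\infty$. Its total mass may be infinite. By irreducibility it charges every state of $X_S$.

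\begin{lemma}\label{lem:single}
There is a $p_0\in(0,1)$ such that for $p\le p_0$ and every nonempty $S\subseteq\{2,\dots,n\}$ there are weights $v_k>0$, $k\in S$, with the following property. The function
\[
J=p\sum_{k\in S}v_k(D_k-D_{k-1})
\]
satisfies $\mu(J)>0$ for every $j\in S$ and every admissible measure $\mu$ on $X_{\{j\}}$.
\end{lemma}

\begin{proof}
Normalize $\mu(\partial)=1$, and let $m(\omega)=\mu(Q_j=0,\omega)$. Let $\cA^j$ be the generator of the saturated network with node $j$ removed. The flow out of $\partial$ is at most $p$, and equals the flow into $\partial$. So the balance equations give $\|m\cA^j\|_1\le2p$. Hence $m\to\pi(\,\cdot\mid\omega_j=0)$ as $p\downarrow0$, uniformly in $\mu$. On $\partial$ we have $D_k=(\cA-\cA^j)f_k$, and therefore
\[
\mu(D_k)\to\theta^*-\pi(\omega_k=1\mid\omega_j=0)=\frac{\Gamma(k-j)}{1-\theta^*}.
\]
By Lemma~\ref{lem:pd}, the principal submatrix $H_S$ admits no nonzero $y\ge0$ with $H_Sy\le0$. Ville's theorem of the alternative gives $v>0$ with $\sum_{k\in S}v_kH_{kj}>0$ for all $j\in S$. There are finitely many sets $S$, so the lemma follows.
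\end{proof}

The existence of such weights is the completely-$\mathcal S$ condition from the theory of reflected Brownian motion. It concerns one empty buffer at a time, whereas we have no control over the dynamics when several buffers are empty together. The next result shows that no such control is needed.

\begin{proposition}\label{pro:corner}
If $p\le p_0$, then no face $X_S$ with $S\subseteq\{2,\dots,n\}$ and $|S|\ge2$ carries an admissible measure.
\end{proposition}

The proof is in Appendix~\ref{app}. It is inspired by the theorem of Reiman and Williams~\cite{RW} that the boundary process of a semimartingale reflected Brownian motion does not charge intersections of faces. Finer results on zero-drift walks are available in the quadrant~\cite{CMW} and for Jackson networks~\cite{Popov}.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
A stationary distribution on $X_{\{j\}}$ would have $\mu(D_j-D_{j-1})=\theta_{j-1}-\theta_j=0$, by \eqref{eq:D} and \eqref{eq:flow}. This contradicts Lemma~\ref{lem:single} with $S=\{j\}$. Proposition~\ref{pro:corner} excludes the larger faces. So $\pi$ is the only stationary distribution on the compact set $\{Q_1=\infty\}$. As in the proof of Proposition~\ref{pro:mp}, the empirical distribution converges to $\pi$ almost surely.
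\end{proof}

\section{Conclusions and outlook}\label{sec:concl}

In the three regimes studied here, a formula derived for saturated nodes gives the exact throughput of a multi-hop network with buffers. For low rates this is because empty buffers have little influence on other nodes. For high rates and $\beta=1$, the changes of pattern that they force protect the slowest node. For long messages the reason is translation invariance.

We have not settled the throughput conjecture for all parameters. For $p=1$ it remains open for intermediate $\alpha$ when $\beta=1$, and for $\alpha>1/(6\beta)$ when $\beta\ge2$. Our threshold $\alpha_0(n)$ is not explicit, so we do not claim to cover the example $n=5$, $\alpha=11.68$ simulated in \cite{source}. We have no analogue of Lemma~\ref{lem:W} with a nonnegative gain term for $\beta\ge2$, and the conjecture may fail there when $\alpha$ is large. Theorem~\ref{thm:long} concerns a backlogged source only, and its extension to all Poisson arrival rates is also open.

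\appendix
\section{Proof of Proposition~\ref{pro:corner}}\label{app}

Suppose that $\mu$ is admissible on $X_S$, where $S$ is minimal subject to $|S|\ge2$. Constants may now depend on all parameters, and $Q$ denotes $(Q_k)_{k\in S}$.

The balance equations give $\mu(x)\le C\mu(x')$ whenever $x\to x'$ is a transition. From a state with $\min Q\le K$, a path of length bounded in terms of $K$ leads to $\partial$. Hence
\begin{equation}\label{eq:layer}
\mu(\min Q\le K)\le C_K\,\mu(\partial).
\end{equation}
Put $\hat Q_k=Q_k+p(f_{k-1}-f_k)$. By \eqref{eq:D}, $\cL\hat Q_k=p(D_k-D_{k-1})$, which vanishes off $\partial$. With the weights of Lemma~\ref{lem:single}, $V=\sum_{k\in S}v_k\hat Q_k$ satisfies $\cL V=J$.

\medskip\noindent{\em Step 1: $\mu(|Q|\le L)=o(L)$ as $L\to\infty$.}
Let $P=(I+\cL/\Lambda)^4$, where $\Lambda$ exceeds all total transition rates. Then $\mu P=\mu$. From a state with $\min Q>4$, the increment of $\hat Q$ under $P$ is bounded and has mean zero. Its covariance matrix is at least $cI$. Indeed, within four steps any $j\in S$ can be made to complete, either with or without moving a message. The two outcomes differ by $e_{j+1}\ind{j+1\in S}-e_j$, and these vectors span $\mathbb R^S$.

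Let $a=(1,-1,0,\dots,0)\in\mathbb R^S$ and
\[
h(u)=|u-a|^{-\lambda}+|u+a|^{-\lambda}.
\]
The poles are at distance 1 from the nonnegative orthant, and $\nabla h(0)=0$. The Hessian of $|u|^{-\lambda}$ is $\lambda|u|^{-\lambda-2}\big((\lambda+2)uu^\top/|u|^2-I\big)$. Fix $\lambda$ so large that its inner product with each of the above covariance matrices is at least $|u|^{-\lambda-2}$.

Put $g=(h(\hat Q/L)-4^{-\lambda})^+$. For large $L$, this function is positive when $|Q|\le L$ and zero when $|Q|>CL$. At states with $\min Q>4$ we have $Pg-g\ge0$ if $g=0$, and Taylor's formula gives $Pg-g\ge c/L^2$ if $g>0$. At the other states, $\nabla h(0)=0$ gives
\[
|Pg-g|\le CL^{-1}\min\{1,(1+|Q|)/L\}.
\]
Since $g$ has finite support, $\mu(Pg-g)=0$. Therefore
\[
\mu(|Q|\le L)\le\mu(\min Q\le4)+CL\,\mu\big(\min\{1,(1+|Q|)/L\};\ \min Q\le4\big),
\]
which is $o(L)$ by \eqref{eq:layer} and dominated convergence.

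\medskip\noindent{\em Step 2: $\mu(\phi(V)J)\le0$ for every continuous nondecreasing $\phi:\mathbb R\to[0,1]$.}
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put $F(t)=-\int_t^\infty\phi(s)\chi(s/L)\,{\rm d}s$. Then $F(V)$ has finite support, and $F''\ge-C/L$ in the sense of distributions. As $V$ has bounded jumps,
\[
0=\mu(\cL F(V))\ge\mu\big(\phi(V)\chi(V/L)J\big)-CL^{-1}\mu(V\le2L+C).
\]
Let $L\to\infty$, using Step 1 and the fact that $J$ is bounded and vanishes off $\partial$.

\medskip\noindent{\em Step 3: $\mu({\rm e}^{\delta V};\partial)=\infty$ for every $\delta>0$.}
Until it hits $\partial$, the vector $Q$ is a Markov additive process driven by a finite irreducible chain. Its drift is zero and, by Step 1, its asymptotic covariance is nonsingular. For $k\ge0$ let $A_k$ be the set of states with $\|Q/\ell-(k+3,3,\dots,3)\|_\infty\le1$. The functional central limit theorem gives a $c_1>0$, independent of $k$ and of all sufficiently large $\ell$, with the following property. From any state of $A_k$, with probability at least $c_1$, the process avoids $\partial$ up to time $\ell^2$ and is then in $A_{k+1}$. By invariance, $\mu(A_k)\ge c_1^k\mu(A_0)$.

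On $A_k$ the second coordinate of $Q$ is at most $4\ell$. The path argument behind \eqref{eq:layer} thus yields
\[
\mu(\partial\cap\{V\ge ck\ell-C_\ell\})\ge c_\ell\,c_1^k,
\]
with $c$ independent of $\ell$ and $c_\ell>0$. Choose $\ell$ with ${\rm e}^{\delta c\ell}c_1>1$ and let $k\to\infty$.

\medskip\noindent{\em Step 4: passing to smaller faces.}
Put $\phi_k=\min\{1,{\rm e}^{(V-L_k)/k}\}$ and $\mu_k=\phi_k\mu/\mu(\phi_k;\partial)$. By Step 3, we can take $L_k$ so large that $\mu_k(|Q|\le k)\le1/k$. By Step 2, $\mu_k(J)\le0$.

A transition changes $\phi_k$ by a factor $1+O(1/k)$. So \eqref{eq:layer} holds for $\mu_k$, uniformly in $k$. Work in the union of the faces $X_T$ with $\emptyset\ne T\subseteq S$. The sets $\{\min Q\le K\}$ are compact and open there, and they exhaust this space. Along a subsequence, $\mu_k$ therefore converges weakly on each of them to a measure $\mu'$. It satisfies $\mu'(\partial)=1$ and $\mu'(X_S)=0$. Since $J$ is continuous and vanishes off $\partial$, we also have $\mu'(J)\le0$.

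Let $g$ be continuous with compact support in this space. Then $\phi_kg$ is $\mu$-integrable and the rates are bounded, so $\mu(\cL(\phi_kg))=0$. The difference $\cL(\phi_kg)-\phi_k\cL g$ is $O(\phi_k/k)$ and is supported on a fixed compact set. Hence $\mu'(\cL g)=0$.

Given $x\in X_T$, take for $g$ the indicator of the states that agree with $x$ in $\omega$ and in the queues of $T$, and whose other queues are at least $K$. Letting $K\to\infty$ shows that $\mu'$ satisfies the balance equation at $x$. So the restriction of $\mu'$ to each face is zero or admissible. By the minimality of $S$, $\mu'$ is a nonzero sum of admissible measures on faces $X_{\{j\}}$ with $j\in S$. Lemma~\ref{lem:single} now gives $\mu'(J)>0$, a contradiction. \qed

\end{document}
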